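# Momentum Must Be Annealed: An Optimal Schedule and Polynomial Separations for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is usually held fixed while the learning rate is scheduled. We prove that on non-convex problems this can cost a polynomial factor that no learning rate schedule recovers. For smooth losses made of an ill-conditioned quadratic bowl and an arbitrary non-convex core, we show that SGD with momentum (SGD+M) attains the optimal noiseless rate $LR/T^2+Lr/\sqrt T$ when its momentum is gradually lowered to zero. Every schedule whose momentum never decreases is polynomially slower, even with unbounded, non-monotone learning rates. Switching momentum off abruptly at the same learning rate is also polynomially slower.

## 1 Introduction

The heavy ball method of Polyak (1964) has two hyper-parameters, and practitioners normally schedule only one of them. Sutskever et al. (2013) found it helpful to lower the momentum at the end of training, and Chen et al. (2019) reported gains from decaying it throughout. Convex theory mostly prescribes momentum that is constant or increasing.

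In this work we show that decreasing the momentum can be necessary, and that one simple way of doing so is optimal. To our knowledge this is the first polynomial separation between a momentum schedule and all constant-momentum learning rate schedules.

Our starting point is Defazio (2020). Using the primal averaging form, with $c=1-\beta$ and a small step size $\eta$, he bounds an average of squared gradient norms by
$$\frac{\Delta}{\eta T}+\frac{L\Delta}{T}\Big(\frac1c-1\Big)+\eta LG^2, \tag{1}$$
where $\Delta$ is the initial gap and $G^2$ bounds the second moment of the gradients. From this analysis and from experiments he draws three recommendations: use momentum early, raise $c$ as $\eta$ falls, and make such changes gradually. Upper bounds like (1), or that of Liu et al. (2020), cannot show that other schedules are worse. Under smoothness alone, gradient descent is already optimal (Carmon et al., 2020).

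The schedule we analyze is not new. It is an instance of the Demon rule of Chen et al. (2019). Its friction has the same shape as in OGM-G (Kim and Fessler, 2021; Suh et al., 2022), a different method designed for convex functions. Devolder et al. (2013) switch from fast to slow convex methods to limit the accumulation of oracle errors. Bordelon and Mori (2026) study jointly optimized momentum and learning rate schedules in a random feature model.

Existing lower bounds concern SGD (Drori and Shamir, 2020), or the failure of heavy ball to reach accelerated rates on general convex functions (Goujaud et al., 2023; Ma and Zhang, 2026). The latter is why we take the large-scale shape of the loss to be quadratic. On exact quadratics, long Chebyshev steps can replace momentum altogether (Young, 1953; Agarwal et al., 2021), so our lower bound has to rule these out too.

## 2 The annealed schedule in averaging form

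SGD+M starts from $m_0=0$ and iterates
$$m_{k+1}=\beta_km_k+g_k,\qquad x_{k+1}=x_k-\alpha_km_{k+1}.$$
Conditional on the past, $g_k$ has mean $\nabla f(x_k)$ and variance at most $\sigma^2$. A *schedule* is a choice of $\alpha_k\ge0$ and $\beta_k\in[0,1]$ for $0\le k<T$, made in advance. The *annealed schedule* of length $n$ is
$$\alpha_k=\frac1L,\qquad \beta_k=\frac{n-k}{n-k+4}\ \ (k\le n),\qquad \beta_k=0\ \ (k>n). \tag{2}$$

The averaging form of the method is
$$z_{k+1}=z_k-\eta_kg_k,\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1},\qquad z_0=x_0.$$
The two forms agree when $\alpha_k=\eta_kc_{k+1}$ and $\beta_k=(1-c_k)\eta_{k-1}/\eta_k$ (Defazio, 2020, Theorem 1). Hence (2) reads
$$\eta_k=\frac1L\max\Big\{\frac{n-k+4}{5},1\Big\},\qquad c_{k+1}=\frac1{L\eta_k}.$$
So $\eta$ decays linearly while $c$ rises in inverse proportion, in line with all three recommendations.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz. For some choice of origin, $\|x_0\|\le R$ and, up to a constant,
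$$f(x)=\tfrac12\langle x,Ax\rangle+w(x)+h(A^{1/2}x),\qquad 0\preceq A\preceq LI.$$
Here $w$ and $h$ are $C^1$, $w(x)=0$ for $\|x\|\ge r$, $\|\nabla w\|\le2Lr$, and $\|\nabla h\|\le\zeta$.

We call the ball of radius $r$ the *core*. Confining non-convexity to a ball is common in the sampling literature (Ma et al., 2019). The term $h$ also allows non-convexity everywhere. For example, it covers linear models whose loss is the squared loss plus a smooth function of bounded slope.

Our lower bounds use a smaller class, with $\zeta=\sigma=0$. Let $\mathcal F(L,R,r)$ contain the pairs $(f,x_0)$, in any dimension, such that $f$ is $L$-smooth, $f(x)=\frac12\langle x,Ax\rangle$ for $\|x\|\ge r$ with some $A\succeq0$, and $\|x_0\|\le R$. As in (1), we judge a schedule by a randomly sampled iterate. We allow it the best sampling distribution $p$:
$$\mathcal E=\inf_p\ \sup_{(f,x_0)\in\mathcal F(L,R,r)}\Big(\sum_{k<T}p_k\|\nabla f(x_k)\|^2\Big)^{1/2}.$$
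The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## 3 Convergence analysis

**Theorem 1.** *Under Assumption 1, for $1\le n<T$, schedule (2) satisfies*
$$\frac1{T-n}\sum_{k=n}^{T-1}\mathbb E\|\nabla f(x_k)\|^2\lesssim\frac{L^2R^2}{n^4}+\frac{L^2r^2+L\zeta^2\log(2n)}{T-n}+\sigma^2 .$$
*In particular, $n=\lfloor T/2\rfloor$ gives $\mathcal E\lesssim LR/T^2+Lr/\sqrt T$.*

**Theorem 2.** *For each $T$ there is a pair in $\mathcal F(L,R,r)$ on which every method with $x_k\in x_0+\operatorname{span}\{\nabla f(x_j):j<k\}$ has*
$$\min_{k<T}\|\nabla f(x_k)\|\gtrsim LR/T^2+Lr/\sqrt T.$$

All proofs are in the appendix. We note three points.

1. The accelerated rate and the non-convex rate simply add. The schedule needs no knowledge of $R$, $r$, $\zeta$, or the time at which the core is reached.
2. The core can inject energy at every visit, so we do not use a decreasing Lyapunov function. We show instead that at frequency $\omega$, all visits within about $1/\omega$ steps have the effect of a single visit. Annealing makes these effects summable.
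3. Mini-batching reduces the term $\sigma^2$. We claim optimality only for exact gradients.

The following sections compare schedules at $R=rT^{3/2}$, where the two terms of the optimal rate balance.

| Schedule | $\mathcal E/(Lr)$ |
|---|---|
| Annealed (optimal) | $\asymp T^{-1/2}$ |
| Non-decreasing $\beta_k$, arbitrary $\alpha_k$ | $\gtrsim T^{-5/12}/\sqrt{\log T}$ |
| Constant $\beta$ then none, $\alpha_k=1/L$ | $\gtrsim T^{-1/4}$ |
| Non-decreasing $\beta_k$, $\alpha_k\le4/L$ | $\gtrsim T^{-1/6}$ |

## 4 Insight #1: Momentum helps early and hurts late

A vanishing fraction of the run can supply the whole benefit of momentum. If $R=rT$, Theorem 1 with $n=\lceil T^{3/4}\rceil$ already gives the optimal error $Lr/\sqrt T$. Gradient descent with step $1/L$ has error $\gtrsim Lr$ on the same class (Lemma 5).

Keeping momentum on has a price. We state it for general smooth functions.

**Theorem 3.** *Take any schedule and let $F=\sum_{k=1}^{T-1}\log(1/\beta_k)$. For any $L,\Delta>0$, there are an $L$-smooth $f$ and a point $x_0$ with $f(x_0)-\inf f\le\Delta$ such that, with exact gradients,*
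$$\min_{k<T}\|\nabla f(x_k)\|^2\gtrsim\frac{L\Delta}{F+\log(2T)}.$$

The learning rates do not appear in this bound. For constant $\beta=1-c\ge1/2$ it reads $L\Delta/(cT+\log 2T)$. So once $cT\ge\log T$, no learning rate schedule removes the middle term of (1). For the convex choice $\beta_k=k/(k+2)$, the worst-case rate is no better than $1/\log T$.

The reason is that a step contracts area in the $(x,m)$ plane by exactly $\beta_k$, whatever $\alpha_k$ is. Learning rates can squeeze an oscillation into the buffer, but we show that this gains only the logarithmic term.

## 5 Insight #2: No learning rate schedule can replace lowering $\beta$

**Theorem 4.** *Suppose $\beta_0\le\beta_1\le\dots\le\beta_{T-1}$. Let $R=rT^{3/2}$, with $T$ larger than an absolute constant.*

*(a) If $\alpha_k\le4/L$ for all $k$, then $\mathcal E\gtrsim LrT^{-1/6}$.*

*(b) For arbitrary $\alpha_k\ge0$, $\mathcal E\gtrsim LrT^{-5/12}/\sqrt{\log T}$.*

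This includes SGD, every constant momentum, and every increasing momentum, each tuned with knowledge of $L,R,r,T$. Part (a) covers any warm-up, decay or cycle within the stability limit $2(1+\beta)/L$.

Heavy momentum cannot settle in the core, by the argument behind Theorem 3. Light momentum can cross the bowl quickly only by taking very long steps. One such step, taken inside the core, throws the iterate far out along a flat direction.

## 6 Insight #3: An abrupt switch is not enough

**Theorem 5.** *Let $\alpha_k=1/L$, with $\beta_k=\beta$ for $k<n$ and $\beta_k=0$ afterwards. Let $R=rT^{3/2}$, with $T$ larger than an absolute constant. For every $\beta\in[0,1]$ and $0\le n\le T$, we have $\mathcal E\gtrsim LrT^{-1/4}$.*

Here the obstacle is resonance. Under constant momentum the core can push a slow oscillation once per period. A sudden switch leaves the accumulated energy in a direction that gradient descent cannot drain in time. Schedule (2) passes through critical damping for each frequency in turn.

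## Conclusion

The momentum schedule is an independent resource. Lowering $\beta$ gradually is optimal on a non-convex class where every non-decreasing choice is polynomially worse.

The separations concern predetermined schedules and sampled iterates. They do not cover adaptive rules or averaged outputs, and we do not claim that the exponents in Theorems 4 and 5 are sharp. Extending the upper bound to a general convex bowl, presumably with a different momentum method, remains open.

## A Proof of Theorem 1

Dividing $f$ by $L$, we may take $L=1$. With $v_k=-m_k$,
$$v_{k+1}=\beta_kv_k-Ax_k-\nabla w(x_k)-e_k,\qquad x_{k+1}=x_k+v_{k+1},$$
where $e_k=A^{1/2}\nabla h(A^{1/2}x_k)+g_k-\nabla f(x_k)$. Call step $k$ a *visit* if $\|x_k\|<r$. At all other steps $\nabla w(x_k)=0$. For $j\le k\le n$, telescoping gives
$$\prod_{i=j}^{k-1}\beta_i=\prod_{i=1}^4\frac{n-k+i}{n-j+i}. \tag{3}$$

Fix $\omega\in\{1,\frac12,\frac14,\dots\}$, and let $\Pi$ project onto the eigenvalues of $A$ in $(\omega^2/4,\omega^2]$. Put $X_k=\Pi x_k$, $V_k=\Pi v_k$ and $Z_k=(\omega X_k,V_k)$. Let $\Phi_{k,j}$ be the linear map taking $Z_j$ to $Z_k$ when $w$ and $e$ are absent.

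**Lemma 1.** *For $j\le k\le n$ we have $\|\Phi_{k,j}\|\le e^{2\omega(k-j)}$. If also $\omega(n-k)\le1$, then $\|\Phi_{k,j}\|\lesssim(1+\omega(n-j))^{-2}$.*

*Proof.* It suffices to treat one eigenvalue $\lambda$. One step differs from $\operatorname{diag}(1,\beta_i)$ by a matrix of norm at most $2\omega$, which gives the first claim.

A step with momentum $\beta$ multiplies
$$Q_\beta(x,v)=\lambda x^2+(1-\beta-\lambda)xv+\beta v^2$$
by exactly $\beta$. While $s=n-i\ge16/\omega$, we have $\beta_i\ge4/5$ and $|1-\beta_i-\lambda|\le\sqrt\lambda$. Hence $Q_{\beta_i}\asymp\omega^2x^2+v^2$.

Replacing $\beta_i$ by $\beta_{i+1}$ changes $Q$ by a factor $1+O(1/(\omega s^2))$. The product of these factors over $s\ge16/\omega$ is $O(1)$. By (3), up to time $n-16/\omega$ the squared norm is therefore multiplied by $O((\omega(n-j))^{-4})$. The first claim handles the last $16/\omega$ steps, and also the case $n-j\le16/\omega$. ∎

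Let $\ell=\lceil1/(2\omega)\rceil$. Split the steps into windows $I_i=[n-(i+1)\ell,\,n-i\ell)\cap[0,n)$, for $i\ge0$. Let $N_i$ be the maximum of $\|\sum_{k\in I}\Pi e_k\|$ over subintervals $I$ of $I_i$. By Abel summation, $N_i$ also bounds such sums with increasing weights in $[0,1]$.

**Lemma 2.** *If $[j,k)\subseteq I_i$, then $\|Z_k-\Phi_{k,j}Z_j\|\lesssim r+N_i$. The term $r$ may be dropped if $[j,k)$ contains no visit.*

*Proof.* Write $N=N_i$. Consider first the response to the $e$ terms alone, from a zero state. If $\ell=1$ it is $O(N)$. Otherwise its largest velocity $V$ satisfies $V\le N+\omega^2\ell^2V=N+V/4$, so the response is again $O(N)$. The response to one visit is $O(r)$ by Lemma 1. By linearity, this proves the lemma when there is at most one visit.

Now let $l<l'$ be consecutive visits in $[j,k)$. Put $D=l'-l\le1/(2\omega)$ and $M=\max_{l\le t\le l'}\|X_t\|$. For $l<t\le l'$,
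$$X_t=X_l+\Gamma_tV_{l+1}+E_t,\qquad \Gamma_t=\sum_{s=l+1}^t\beta_{l+1}\cdots\beta_{s-1},$$
where $\|E_t\|\le DN+\omega^2D^2M/2\le DN+M/8$.

Taking $t=l'$ gives
$$\Gamma_{l'}\|V_{l+1}\|\le2r+DN+M/8.$$
Since $\Gamma_t$ is increasing, $M\le3r+2DN+M/4$. As $D\le n-l$, (3) shows that the first $\lceil D/2\rceil$ terms of $\Gamma_{l'}$ are at least $1/16$. Thus $\Gamma_{l'}\gtrsim D$, and so $\|V_{l+1}\|\lesssim r+N$. Since $\|X_l\|\le r$,
$$\|Z_{l+1}\|\lesssim r+N\quad\text{for every visit $l$ in $[j,k)$ except the last.}$$

Apply this at the second-to-last visit. Only one visit follows, so $\|Z_k\|\lesssim r+N$. Apply it also at the first visit $l$. The one-visit case gives $\|\Phi_{l+1,j}Z_j\|\lesssim r+N$, and hence $\|\Phi_{k,j}Z_j\|\lesssim r+N$. The triangle inequality finishes the proof. ∎

Let $n-s_*$ be the last visit before $n$, with $s_*=\infty$ if there is none. Put $\mathcal N_\omega=\sum_i(1+i)^{-2}N_i$.

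**Lemma 3.**
$$\|X_n\|\lesssim\frac{\|X_0\|}{(1+\omega n)^2}+\frac{\mathcal N_\omega}{\omega}+\frac r\omega\min\Big\{\omega s_*,\frac1{\omega s_*}\Big\}.$$

*Proof.* Propagate the error of each window using Lemma 1. For every $k\le n$ with $\omega(n-k)\le1$,
$$\|Z_k\|\lesssim\frac{\omega\|X_0\|}{(1+\omega n)^2}+\mathcal N_\omega+r\sum_{i:\ I_i\text{ contains a visit}}(1+i)^{-2}. \tag{4}$$
Suppose $\omega s_*\ge1$. A window containing a visit has $i+1\ge\omega s_*$, so the last sum is $O(1/(\omega s_*))$. Taking $k=n$ gives the claim.

If $\omega s_*<1$, use $\|X_n\|\le r+\sum_{k=n-s_*+1}^n\|V_k\|$ and bound each of these $s_*$ velocities by (4). ∎

**Summing over frequencies.** The term $h$ contributes at most $\zeta\min\{1,\omega n\}$ to each $N_i$. By Doob's inequality, the noise contributes a term with second moment $O(\sigma^2/\omega)$. By Minkowski's inequality, the same bounds hold for $\mathcal N_\omega$ up to constants.

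Split each $X_n$ into two parallel vectors according to Lemma 3. The first carries the $X_0$ and noise terms, and the second carries the $r$ and $\zeta$ terms. Sum over $\omega$, adding the component in $\ker A$ to the first part. We obtain $x_n=y+y'$ with
$$\mathbb E\|Ay\|^2\lesssim\frac{R^2}{n^4}+\sum_\omega\omega\sigma^2\lesssim\frac{R^2}{n^4}+\sigma^2,\qquad \|A^{1/2}y'\|^2\lesssim r^2+\zeta^2\log(2n). \tag{5}$$
The $r^2$ terms form two geometric series because $s_*$ does not depend on $\omega$.

**Telescoping.** Put $n'=T-n$, $d=x_T-x_n$ and $H=\sum_{k=n}^{T-1}\mathbb E\|\nabla f(x_k)\|^2$. The last $n'$ steps are SGD with step 1, so
$$H/2\le\mathbb E[f(x_n)-f(x_T)]+n'\sigma^2/2,\qquad \mathbb E\|d\|^2\le2n'H+2n'\sigma^2.$$
Expanding the quadratic and using $|w|\le2r^2$,
$$\begin{aligned}
f(x_n)-f(x_T)&\le\|Ay\|\|d\|+(\|A^{1/2}y'\|+\zeta)\|A^{1/2}d\|-\tfrac12\|A^{1/2}d\|^2+4r^2\\
&\le2n'\|Ay\|^2+\frac{\|d\|^2}{8n'}+\tfrac12(\|A^{1/2}y'\|+\zeta)^2+4r^2.
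\end{aligned}$$
Take expectations, absorb $H/4$ on the left, and apply (5). ∎

## B Proof of Theorem 2

We adapt the chain constructions of Carmon et al. (2020, 2021). Work in $\mathbb R^T$ with coordinates $x^1,\dots,x^T$, set $x^0=1$, and start at zero. In both examples each gradient reveals at most one new coordinate, so $x^T=0$ at every iterate $k<T$.

First take $q(x)=\frac12\sum_{i=1}^T(x^i-x^{i-1})^2$. It is 4-smooth, and its minimizer is at distance $\sqrt T$. Since $\sum_ii\,\partial_iq=x^T-1=-1$, we have $\|\nabla q\|\ge T^{-3/2}$. Translating and rescaling gives the bound $LR/T^2$.

Next choose smooth, bounded, non-negative, non-decreasing $\Psi$ and $\Theta$ with bounded derivatives. Require $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $\Theta'\ge1$ on $[-1,1]$. Let $\chi$ be a smooth cutoff equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Set
$$f(x)=\tfrac12\|x\|^2-2\chi\Big(\frac{\|x\|}{K\sqrt T}\Big)\sum_{i=1}^T\Psi(x^{i-1})\Theta(x^i).$$
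Uniformly in $K\ge1$, the second term has gradient $O(\sqrt T)$ and Hessian $O(1)$. For a large constant $K$, it follows that $\|\nabla f\|\ge1$ whenever $\|x\|\ge K\sqrt T$.

Inside that ball, let $i$ be the first index with $x^i<1$. Then $\partial_if\le x^i-2\Theta'(x^i)\le-1$. The core has radius $2K\sqrt T$, so rescaling gives the bound $Lr/\sqrt T$. Use whichever example gives the larger bound. ∎

## C Lemmas on scalar recursions

Fix a schedule and consider
$$m_{k+1}=\beta_km_k+a_ky_k,\qquad y_{k+1}=y_k-\alpha_km_{k+1}. \tag{6}$$
A solution *starts from rest at $j$* if $y_j=1$ and $m_j=0$. The first lemma is a discrete Sturm comparison.

**Lemma 4.** *Let $(y,m)$ and $(\tilde y,\tilde m)$ solve (6) with curvatures $a_k\ge\tilde a_k$ for $j\le k<K$. Suppose $y_j,\dots,y_K>0$, $\tilde y_j>0$, and $\tilde m_j/\tilde y_j\le m_j/y_j$. Then $\tilde y_k/\tilde y_j\ge y_k/y_j$ for $j\le k\le K$.*

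*Proof.* Let $\theta=\beta_km_k/y_k+a_k$. Then $y_{k+1}/y_k=1-\alpha_k\theta$ is non-increasing in $\theta$. While this ratio is positive, $m_{k+1}/y_{k+1}=\theta/(1-\alpha_k\theta)$ is increasing in $\theta$. Induct on $k$. ∎

Let $P_k(\lambda)$ be $y_k$ for the solution from rest at 0 with $a_k\equiv\lambda$. It is a polynomial of degree at most $k$. Define the non-decreasing sequence
$$S_k=-P_k'(0)=\sum_{j<k}\alpha_j\sum_{i\le j}\beta_{i+1}\cdots\beta_j .$$

**Lemma 5.** *If $\lambda\ge0$ and $\lambda S_k\le1/2$, then $P_k(\lambda)\in[1/2,1]$ and $m_k\ge0$. Consequently, for $S\ge1/L$, one quadratic in $\mathcal F(L,R,r)$ has gradient at least $R/(4S)$ at all times with $S_k\le S$.*

*Proof.* If all earlier values lie in $[0,1]$, then $m_k\ge0$ and $1-\lambda S_k\le y_k\le1$. The first claim follows by induction. For the second, take $\lambda=1/(2S)$ and $x_0=R$. ∎

**Lemma 6.** *There is $\lambda\in[1/16,1/8]$ such that, with $a_k\equiv\lambda$, every solution from rest at $j$ satisfies $|m_{k+1}|\le64T^4|y_k|$ for all $j\le k<T$.*

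*Proof.* Fix $j\le k$ and put $b_i=\beta_{i+1}\cdots\beta_k\le1$. Both $y_k$ and $m_{k+1}=\lambda\sum_{i=j}^kb_iy_i$ are non-zero polynomials in $\lambda$ of degree at most $T$. Differentiating (6) in $\lambda$ gives, by induction, the Christoffel–Darboux identity
$$y_km_{k+1}'-m_{k+1}y_k'=\sum_{i=j}^kb_iy_i^2.$$
For $\lambda\in[0,1]$, the right side is at least $m_{k+1}^2/T$ by Cauchy–Schwarz. So $y_k/m_{k+1}$ has derivative at most $-1/T$ wherever it is defined.

This ratio takes each value $s$ at most $T$ times, because $y_k-sm_{k+1}$ equals 1 at $\lambda=0$. By change of variables, the set of $\lambda\in[0,1]$ where $|y_k/m_{k+1}|\le1/(64T^4)$ has measure at most $1/(32T^2)$. The union over all pairs $(j,k)$ has measure at most $1/32$, so it does not cover $[1/16,1/8]$. ∎

## D Proof of Theorem 3

**Proposition 1.** *Take any schedule and $k_0<T$, and suppose $F=\sum_{k_0<k<T}\log(1/\beta_k)$ is finite. There are $J\lesssim F+\log(2T)$ pairs $(f,x_0^{(i)})\in\mathcal F(L,r,r)$ in dimension three such that*
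$$\sum_{i=1}^J\|\nabla f(x_k^{(i)})\|^2\gtrsim L^2r^2\qquad\text{for all }k_0\le k<T.$$

To deduce Theorem 3, take $k_0=0$ and form the direct sum of these problems. It is $L$-smooth, with initial gap $O(JLr^2)$. Choosing $r^2\asymp\Delta/(LJ)$ gives the theorem, which is trivial if $F=\infty$.

*Proof.* Rescaling $f$ only rescales the learning rates. It therefore suffices to treat $r=4$ and one absolute constant $L$. Take $\lambda$ from Lemma 6.

**A timed release.** We delay motion by starting near an unstable critical point, as in Du et al. (2017). Let $\chi_1$ and $\chi_2$ be smooth and non-decreasing, rising from 0 to 1 on $[1/4,1/2]$ and on $[1/2,1]$ respectively. In coordinates $(u,y_1,y_2)$, set
$$\tilde w=\int_u^\infty\max\{0,\min\{t,2-t\}\}\,dt+\frac\lambda2\sum_{i=1}^2(1-\chi_i(u))(1-y_i^2).$$
Let $w$ be $\tilde w$ times a fixed smooth cutoff, equal to 1 within radius 3 and 0 beyond radius 4. Put $f=\frac\lambda2(y_1^2+y_2^2)+w$, which is $O(1)$-smooth.

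For $u\ge2$ we have $\nabla w=0$. On $[0,2]\times[0,1]^2$,
$$\partial_{y_i}f=\lambda\chi_i(u)y_i,\qquad -\partial_uf\ge\min\{u,2-u\}\ge\lambda\chi_i(u)(2-u).$$

Start at $(u_0,1,1)$ with $u_0\in[0,1/2]$. While $u_k<2$, both $2-u_k$ and $y_{i,k}$ solve (6) with non-negative curvatures, and the former has the larger curvature. Induction with Lemma 4 gives
$$(2-u_k)/2\le y_{i,k}\le1\qquad\text{while }u_k<2. \tag{7}$$
The sequence $u_k$ is non-decreasing throughout, since $\partial_uf\le0$ at every iterate. Thus $\partial_{y_i}f=\lambda\chi_i(u_k)y_{i,k}$ at all times.

For any $t$, the value $u_t$ is continuous in $u_0$. It is 0 at $u_0=0$ and at least $1/2$ at $u_0=1/2$. Hence some start has $u_t=1/2$, and we call this run *released at $t$*. It has $y_{1,t}\ge3/4$, and from time $t$ on its coordinate $y_1$ has constant curvature $\lambda$.

**The first run.** Release a run at $k_0$, and let $\tau$ be the last time before $T$ with $u_\tau<1$. By (7), its gradient has norm at least $\lambda/2$ on $[k_0,\tau]$.

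Write $\xi_{i,k}=(y_{i,k},m_{i,k+1})^\top$ and $W_k=y_{2,k}m_{1,k+1}-y_{1,k}m_{2,k+1}$. Then, with $W_{-1}=0$,
$$W_k=\beta_kW_{k-1}+\lambda(\chi_1-\chi_2)(u_k)\,y_{1,k}y_{2,k}.$$
The last term is non-negative for $k\le\tau$, and at least $1/32$ at $k_0$. Hence $W_\tau\ge e^{-F}/32$. The matrix $G_0=\sum_{i=1}^2\xi_{i,\tau}\xi_{i,\tau}^\top$ therefore satisfies
$$\det G_0\ge e^{-2F}/1024,\qquad \operatorname{tr}G_0\le4T^2. \tag{8}$$

For $k>\tau$, let $M_k$ be the matrix taking $(y_\tau,m_{\tau+1})$ to $(y_k,m_{k+1})$ under curvature $\lambda$. Call its rows $\rho_k$ and $\mu_k$. Both $y$ coordinates of the first run evolve by $M_k$, and $\det M_k=\beta_{\tau+1}\cdots\beta_k\ge e^{-F}$.

The solutions from rest at $\tau$ and at $\tau+1$ correspond to the vectors $(1,\lambda)$ and $(1,0)$. Applying Lemma 6 to both gives
$$\|\mu_k\|\lesssim T^4\|\rho_k\|. \tag{9}$$

**Further runs.** Start with $G=G_0$ and go through $k=\tau+1,\dots,T-1$. Whenever $\rho_kG\rho_k^\top<1/4$, release a new run at $k$. Let $\xi=M_k^{-1}(y_{1,k},m_{1,k+1})^\top$ for that run, and add $\xi\xi^\top$ to $G$.

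After time $k$ is processed, $\rho_kG\rho_k^\top\ge1/4$. Moreover $\lambda^2\rho_kG\rho_k^\top$ is a sum of squared gradient components of the chosen runs at time $k$. This gives the required gradient bound.

**Counting the runs.** We use the determinant argument of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). At a release, Cauchy–Schwarz gives
$$\xi^\top G^{-1}\xi\ge\frac{(\rho_k\xi)^2}{\rho_kG\rho_k^\top}\ge1,$$
so $\det G$ at least doubles.

At a release we also have $\rho_kG_0\rho_k^\top<1/4$, so (8) gives $\|\rho_k\|\lesssim Te^F$. By (9),
$$\|M_k^{-1}\|=\|M_k\|/\det M_k\lesssim T^5e^{2F}.$$
The new run has $|y_{1,k}|\le1$ and $|m_{1,k+1}|\le T$, so $\|\xi\|\lesssim T^6e^{2F}$. There are at most $T$ releases, so the final $G$ has determinant $O(T^{26}e^{8F})$. Comparing with (8), the number of doublings is $O(F+\log2T)$. ∎

## E Proof of Theorem 4

Rescale so that $L=r=1$ and $R=T^{3/2}$. Fix a sampling distribution $p$ and a threshold $\delta\le1/2$. Call time $k$ *early* if $\beta_k\le1-\delta$, and *late* otherwise. By monotonicity, the late times form a final interval, on which $F\le2\delta T$.

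Suppose the late times carry at least half the mass of $p$. Averaging over the pairs in Proposition 1 gives one with
$$\sum_kp_k\|\nabla f(x_k)\|^2\gtrsim\frac1{\delta T+\log2T}. \tag{10}$$
For both choices of $\delta$ below, (10) implies the claim. So we may assume that the early times carry at least half the mass. At early times,
$$S_k\le\delta^{-1}\sum_{j<k}\alpha_j. \tag{11}$$

**Part (a).** Take $\delta=T^{-2/3}$. Then $S_k\le4T/\delta$ at early times, and Lemma 5 gives gradients $\gtrsim\delta R/T=T^{-1/6}$.

**Part (b).** Take $\delta=T^{-1/6}$ and $\varepsilon=T^{-5/12}$. We use two classical facts about a polynomial $P$ of degree at most $T$, with $M=\max_{[0,1]}|P|$:

- Markov's inequality gives $|P'|\le2T^2M$ on $[0,1]$.
- Chebyshev's extremal property gives $|P(-\mu)|\le Me^{2T\sqrt\mu}$ for $\mu\ge0$.

Sort the early times into three types.

*Type 1: $S_k\le R/\varepsilon$.* By Lemma 5, one quadratic has gradient at least $\varepsilon/4$ at all these times.

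*Type 2: $\max_{[0,1]}|P_k|\ge T^3$.* By Markov's inequality, $|P_k|\ge T^3/2$ on a subinterval of length $1/(4T^2)$. Hence $\int_0^1\lambda^2P_k(\lambda)^2d\lambda\ge1/768$. A quadratic with uniformly random curvature in $[0,1]$, started at $x_0=1$, thus has expected squared gradient $\gtrsim1$ at all these times.

*Type 3: the rest.* Here Markov's inequality gives $T^{23/12}<S_k\le2T^5$. Let $a=\max_{j<k}\alpha_j$. Under negative curvature the buffer only adds to the growth, so (11) gives
$$2^{\delta S_k/a}\le\prod_{j<k}(1+\alpha_j/a)\le P_k(-1/a)\le T^3e^{2T/\sqrt a}.$$
Taking logarithms,
$$a\gtrsim\min\Big\{\frac{\delta S_k}{\log T},\frac{\delta^2S_k^2}{T^2}\Big\}\gtrsim\varepsilon S_k. \tag{12}$$

Divide the times of type 3 into $O(\log T)$ groups according to $S_k\in(S,2S]$, where $S$ is $T^{23/12}$ times a power of two. Fix a group. Applying (12) at its first time gives a step $j$, preceding the whole group, with $\alpha_j\gtrsim\varepsilon S\ge T^{3/2}$.

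Put $\lambda=1/(4S)$. Let $\chi$ be a fixed smooth cutoff, equal to 1 on $[-1/2,1/2]$ and 0 outside $(-1,1)$. For a small absolute constant $b>0$, the function
$$f(u)=\tfrac12\lambda u^2-\tfrac12(\lambda+b)\chi(u)u^2$$
is 1-smooth, with $f'(u)=-bu$ on $[0,1/2]$.

Start at $u_0=1/(2P_j(-b))$. The iterates increase to $u_j=1/2$. Then $m_{j+1}<0$ and $u_{j+1}\ge b\alpha_j/2\ge2$.

Compare the continuation under curvature $\lambda$ with $P_k(\lambda)$, using Lemmas 4 and 5. This gives $u_k\ge u_{j+1}/2\ge1$ for all $k>j$ with $S_k\le2S$. The continuation stays outside the core, so it is the true trajectory. Throughout the group,
$$|f'(u_k)|\ge\lambda b\alpha_j/4\gtrsim\varepsilon.$$

Among type 1, type 2 and the groups of type 3, one set has mass $\gtrsim1/\log T$. The corresponding problem has $\sum_kp_k\|\nabla f(x_k)\|^2\gtrsim\varepsilon^2/\log T$. ∎

## F Proof of Theorem 5

Again take $L=r=1$. Put $c=1-\beta$ and $H=\min\{n,1/c\}$.

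If $H\le T^{3/4}$, then $S_k\le T^{7/4}$ for all $k$, and Lemma 5 gives gradients $\gtrsim T^{-1/4}$. So assume $H>T^{3/4}$. Then $c<T^{-3/4}$ and $\beta^{H/2}\ge1/2$.

If $p$ puts at least half its mass on $k<n$, apply Proposition 1 with horizon $n$. Since $F\le2T^{1/4}$, the error is $\gtrsim T^{-1/8}$. It remains to construct a problem with gradient $\gtrsim T^{-1/4}$ at all times $k\ge n$.

**The function.** Fix a $\frac12$-smooth $w$ on $\mathbb R^2$ that vanishes outside the unit ball and has $\nabla w=(-b,0)$ on the ball of radius $1/2$. Here $b>0$ is an absolute constant. Fix an odd integer $Q=2t+1\ge100/b$.

Choose an odd multiple $P$ of $Q$ in $[10Q\sqrt T,30Q\sqrt T]$ such that $\theta=2\pi/P$ satisfies
$$|\sin((n-t)\theta)|\ge1/2. \tag{13}$$
This is possible for large $T$. Between consecutive choices of $P$, the angle $(n-t)\theta$ changes by less than 1, and over all choices it changes by more than $\pi$.

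Let $\lambda(\phi)=1+\beta-2\sqrt\beta\cos\phi$. During the momentum phase, the solutions of (6) with this curvature are spanned by $\beta^{k/2}\cos k\phi$ and $\beta^{k/2}\sin k\phi$. Define the 1-smooth function
$$f(u,y)=\tfrac12\lambda(\theta)u^2+\tfrac12\lambda(\pi/Q)y^2+w(u,y),$$
and start at $(0,10Q)$.

**The trajectory.** Consider the candidate trajectory on which $\nabla w$ equals $(-b,0)$ at the *kick times* $t,t+P,t+2P,\dots$, and is zero at all other times. For $k\le n$ it is
$$y_k=10Q\beta^{k/2}\Big(\frac{\cos((k+\frac12)\pi/Q)}{\cos(\pi/(2Q))}+O(c)\Big),\qquad u_k=bB_k\frac{\sin((k-t)\theta)}{\sin\theta}.$$
Here $B_k$ is the sum of $\beta^{(k-s-1)/2}$ over kick times $s<k$. We have $B_k\ge1/2$ for $k>t$, and $B_k\ge H/(4P)\gtrsim T^{1/4}$ for $k\ge H$. Also
$$|u_k|\ge\frac{2b}{\pi}B_k\operatorname{dist}\Big(k-t,\frac P2\mathbb Z\Big).$$

We check that the candidate is consistent with $w$ at every time $k<n$.

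- At a kick time, $u_k=0$ and $|y_k|=O(c)\le1/2$.
- If $k<H$ and $k\not\equiv t\pmod Q$, then $|y_k|\ge1$.
- If $k\equiv t\pmod Q$ is not a kick time, the distance above is at least $Q/2$, because $P/Q$ is odd. So $|u_k|\ge1$.
- If $k\ge H$ is not a kick time, the distance is at least $1/2$, because $P$ is odd. So again $|u_k|\ge1$.

The candidate is therefore the true trajectory.

By (13), $|u_n|\gtrsim B_nP\gtrsim H$. We have $\lambda(\theta)\asymp1/T$ and $\lambda(\theta)\le1/(2T)$. Gradient descent thus keeps $|u_k|\ge|u_n|/2\ge1$ for $n\le k<T$. At all these times,
$$\|\nabla f\|\ge\lambda(\theta)|u_k|\gtrsim H/T\ge T^{-1/4}.\qquad ∎$$
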